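# Limits of the In-Out Algorithm for Assortment Planning under Ranking-based Consumer Choice Models

Claude

*Autonomous unpublished manuscript*

The *In-Out Algorithm* of Honhon, Jonnalagedda and Pan finds an optimal assortment by fixing products whose marginal profit has a known sign and branching on the others. We determine how far its worst-case number of candidate assortments can be reduced by a better branching rule or a better sign test. Consider $n$ products and at most $m$ consumer types, where $m/n\to\infty$ and $n^2/m\to\infty$. With the original test, the best branching rule generates $2^{\,n-(1+o(1))n^2/m}$ candidates in the worst case. With an exact sign test it generates $2^{\,n-(1/4+o(1))(n^2/m)\log_2(m/n)}$, which is also the largest possible number of strictly locally optimal assortments. The lower bounds use rankings of at most three products and no fixed or penalty costs. The upper bounds allow arbitrary rankings and costs. As a by-product we obtain the sharp constant in Hastings' bound on the number of local maxima of a sparse quadratic function.

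*Key words*: Assortment, Choice models, Variable fixing, Lower bounds

## 1. Introduction

In this research we study the limits of an exact method for assortment planning under the ranking-based choice model (RBM). Honhon, Jonnalagedda and Pan (2011), henceforth HJP, introduce the *In-Out Algorithm* for this problem (see also Honhon et al. (2020)). It includes a product that raises the profit of every remaining assortment, excludes one that lowers it, and otherwise tries both options. HJP find it far faster than enumeration, but their only bound on the number of candidates is $2^n$.

Their design invites two improvements. Products are examined in order of margin, and another order may be better. Also, the exact range of a product's marginal profit is expensive to compute, so HJP bound it one consumer type at a time, and a sharper test may fix more products. We find the worst-case value of both improvements. Write $c=m/n$ and let logarithms be to base 2. Enumeration generates $2^n$ candidates, and Table 1 shows how much of this exponent can be saved.

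| Test | Branching rule | Worst-case saving in the exponent |
|---|---|---|
| HJP | By margin | At most 2, already with $n-1$ types |
| HJP | Best possible | $(1+o(1))\,n/c$ |
| Exact | Best possible | $(\frac14+o(1))\,(n/c)\log c$ |

**Table 1** Main results. The last two rows assume $c\to\infty$ and $n/c\to\infty$.

The lower bound in the last row survives if the algorithm is also given the optimal profit and prunes with the standard linear programming (LP) relaxations. None of our results needs a complexity assumption.

The lower bounds come from simple instances, and most of our work goes into showing that no instance is worse. This is not evident, because one long ranking makes many pairs of products interact. We show that, to first order in the saving, only the first two entries of a ranking count.

Earlier work on the RBM includes the inapproximability results of Aouad et al. (2018) and the integer programming formulation of Bertsimas and Mišić (2019). We know of no earlier sharp bounds on In-Out searches. The closest work concerns quadratic functions on $\{0,1\}^n$. Spink (2013) proves that they have at most $\binom{n}{\lfloor n/2\rfloor}$ strict local maxima. For average degree $d$, Hastings (2016) shows that disjoint cliques give about $2^{n-\frac12 n\log d/d}$ strict local maxima, and he proves an upper bound of this form with a constant smaller than $\frac12$. We close that gap and extend the sharp bound to rankings, whose profit functions have unbounded degree.

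Our second construction is Hastings' clique example written as an RBM. We also take from him the idea of fixing all but a sparse set of variables and applying a Littlewood–Offord estimate. Our first branching step resembles the greedy restrictions of Chen and Santhanam (2015), who save $\Omega(n/c)$ for MAX-SAT with $cn$ clauses. We adapt the width reduction of Schuler (2005), the quadratic program of Motzkin and Straus (1965), and a coloring argument of the kind used by Kim et al. (2017) for threshold functions.

We define the model in §2 and state the results in §3. The lower bounds are in §4 and the matching upper bounds are in §5 and §6. We conclude in §7.

## 2. Model

Let $\mathcal N=\{1,\dots,n\}$ be the set of products. A *type* $\boldsymbol\tau$ is an ordered list of distinct products. There are at most $m$ types, with proportions $\alpha_{\boldsymbol\tau}$. A customer buys the first product on his list that belongs to the assortment $S$. If this is product $j$, in position $s$, the retailer earns $v_{\boldsymbol\tau}(S)=\pi_j-f(s)$, the margin less a substitution penalty. If there is no such product, she earns $v_{\boldsymbol\tau}(S)=-p$. With a fixed cost $K$ per product, her profit is
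$$\Pi(S)=\sum_{\boldsymbol\tau}\alpha_{\boldsymbol\tau}v_{\boldsymbol\tau}(S)-K|S|.$$
An assortment is a *strict local optimum* if adding or removing any one product strictly lowers its profit.

A *node* is a pair $(I,O)$ of disjoint sets of included and excluded products. The other products are *free*. The node contains the assortments with $I\subseteq S\subseteq\mathcal N\setminus O$. For a free product $j$, let $C_j(S)=\Pi(S\cup\{j\})-\Pi(S)$, where $S$ ranges over the assortments in the node that omit $j$. We use three tests.

- The *exact test* includes $j$ if $C_j\ge0$ throughout the node and excludes it if $C_j\le0$ throughout.
- The *HJP test* includes $j$ if $\Delta^-\ge K$ and excludes it if $\Delta^+\le K$. Here $\Delta^-=\sum_{\boldsymbol\tau}\alpha_{\boldsymbol\tau}\min_S[v_{\boldsymbol\tau}(S\cup\{j\})-v_{\boldsymbol\tau}(S)]$, and $\Delta^+$ is the same sum with maxima. For $p=0$ these are the quantities computed by HJP. For $p\ne0$ we keep the lost sale penalty in the differences.
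- The *affine test* applies the exact test when $C_j$ is an affine function of the free products' indicators, and is inconclusive otherwise.

A product *passes* a test if the test includes or excludes it, and *fails* otherwise. A product that passes still passes after other products are fixed. Passing the HJP test or the affine test implies passing the exact test.

## 3. Optimization by In-Out Trees

An *In-Out tree* has root $(\emptyset,\emptyset)$. At each node with free products it chooses one of them. It either fixes this product as directed by a test that it passes, or *splits* on it, creating one child where it is included and one where it is excluded. The choice may depend on the node and on all the data. The leaves are the *candidates*, and one of them is optimal.

HJP's algorithm is such a tree. It first applies the test until nothing changes, and then takes the remaining products in decreasing order of margin. This order can be very costly.

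EXAMPLE 1. Let $n\ge3$ and $K=p=f=0$. Let $\pi_1=3$, $\pi_2=\dots=\pi_{n-1}=2$ and $\pi_n=1$. The equally likely types are $(n)$ and $(j,n,1)$ for $1<j<n$. Product 1 is included at once. While $n$ is free, each middle product $j$ has $\Delta^-<0<\Delta^+$, because it may displace either $1$ or $n$. Product $n$ initially has $\Delta^-=(5-2n)/(n-1)<0<\Delta^+$. The algorithm therefore splits on every middle product and generates $2^{n-2}$ candidates. Splitting on $n$ first would generate two.

Let $L^{\rm HJP}(n,m)$ be the maximum, over instances, of the fewest candidates in any In-Out tree that uses the HJP test. Define $L^{\rm ex}(n,m)$ likewise for the exact test. Let $M(n,m)$ be the largest number of strict local optima of an instance. Put
$$c=\frac mn,\qquad \sigma=\frac{n\log c}{4c}.$$
All asymptotic statements are for $\min\{c,n/c\}\to\infty$.

THEOREM 1. $\log L^{\rm HJP}(n,m)=n-(1+o(1))\,n/c$.

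THEOREM 2. *Both $\log L^{\rm ex}(n,m)$ and $\log M(n,m)$ equal $n-(1+o(1))\,\sigma$. The upper bound is attained using only the affine test.*

In particular, no branching rule and no sign test give a bound $(2-\delta)^n$ with $\delta>0$ independent of the number of types per product. Two observations will be used repeatedly.

LEMMA 1. *(a) Every strict local optimum is a candidate of every In-Out tree. (b) Follow a tree from its root, tossing a fair coin at each split, and let $X$ be the number of products fixed by tests along the way. The tree has $2^n\,\mathbb E[2^{-X}]$ candidates.*

*Proof* (a) Suppose a node contains a strict local optimum $S$ and a test includes $j$. If $j\notin S$, then $\Pi(S\cup\{j\})\ge\Pi(S)$, a contradiction. Exclusion is symmetric. (b) A leaf is reached with probability $2^{-(n-X)}$. Q.E.D.

Part (a) gives $M\le L^{\rm ex}$. For a randomized branching rule, part (b) gives the expected number of candidates, so some outcome of the rule is a tree with at most that many.

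## 4. Lower Bounds

In this section $K=p=f=0$. Product 1 has margin 2, and all other products, called *ordinary*, have margin 1. We give unnormalized weights for the types, since scaling does not affect the tests.

PROPOSITION 1. $\log L^{\rm HJP}(n,m)\ge n-(1+o(1))\,n/c$.

*Proof* Divide the ordinary products into $\beta=\lceil (n-1)/\lfloor c\rfloor\rceil$ blocks of size at most $\lfloor c\rfloor$. For each pair $i<j$ in a block, create types $(i,j)$ and $(i,j,1)$. Add the type $(1)$, and give all types weight one. There are at most $m$ types. Because of type $(1)$, no test excludes product 1.

Consider a node with $1\in I$ and a free ordinary product $j$. Let $i$ be another product of its block. The two types of this pair contribute as follows.

- If $i\in I$, adding $j$ changes the profit from neither type.
- If $i\in O$, it gains 1 from the short type and loses 1 from the long type.
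- If $i$ is free, the two changes range over $\{0,1\}$ and $\{-1,0\}$.

Hence $\Delta^-<0<\Delta^+$ unless $j$ is the last free product of its block. If product 1 is free, the interval $[\Delta^-,\Delta^+]$ can only be wider.

Now delete from any tree the branches that exclude product 1. Every remaining path has at least $n-1-\beta$ splits on ordinary products, and both children of these splits remain. There are thus at least $2^{n-1-\beta}$ candidates. Q.E.D.

PROPOSITION 2. *Some instance with at most $m$ types, each of length at most two, has at least $2^{n-(1+o(1))\sigma}$ strict local optima.*

*Proof* Divide the ordinary products into blocks of size $2(\lfloor c\rfloor-1)$, at most one smaller block of even size, and at most one leftover product. The leftover product gets a singleton type. In a block of size $2u$, create a type $(i,j)$ of weight 1 for each pair $i<j$, and a type $(i,1)$ of weight $u-\frac12$ for each $i$. This is $u+\frac12\le c$ types per product.

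Suppose product 1 and $s$ products of this block are offered. Adding another product of the block gains $2u-s-1$ from the pair types and loses $u-\frac12$. The profit from the block is therefore
$$\text{constant}-\tfrac12(s-u)^2. \tag{1}$$
Offering product 1 never lowers profit. So every assortment that contains product 1, the leftover product and exactly half of each block is optimal. By (1), and since removing product 1 or the leftover product loses sales, it is also a strict local optimum.

There are $(\frac12+o(1))n/c$ blocks, and $\binom{2u}{u}\ge4^u/(2\sqrt u)$. The number of these assortments is therefore at least
$$2^{n-2}(2\sqrt c)^{-(\frac12+o(1))n/c}=2^{n-(1+o(1))\sigma}.$$
Q.E.D.

Bounding by linear programming does not remove this obstacle. Let $\hat v_{\boldsymbol\tau}$ be the concave envelope of $v_{\boldsymbol\tau}$ on $[0,1]^n$. Let $U(I,O)$ be the maximum of $\sum_{\boldsymbol\tau}\alpha_{\boldsymbol\tau}\hat v_{\boldsymbol\tau}(z)-K\sum_jz_j$ over $z\in[0,1]^n$ with $z=1$ on $I$ and $z=0$ on $O$. Any formulation in which types are linked only through the offer variables has an LP bound of at least $U$. This includes the formulations of HJP and of Bertsimas and Mišić (2019).

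PROPOSITION 3. *Allow an In-Out tree with the exact test to stop at any node where $U$ is at most the optimal profit. On the instance of Proposition 2, it still has at least $2^{n-(1+o(1))\sigma}$ leaves.*

*Proof* By the proof of Lemma 1(a), each of the optimal assortments just counted lies in a leaf. Suppose a node contains one of them, $S$, and some block has three free products of which $S$ offers one or two. Let $z$ equal $\frac12$ on these three products and agree with $S$ elsewhere.

The point $z$ is the average of the six assortments that offer one or two of the three products and otherwise agree with $S$. By (1), their average profit is $\Pi(S)-\frac14$. Each of the three pair types within the triple earns $\frac56$ in this average, but its envelope at $z$ equals 1. Every other envelope is at least its average. Hence $U\ge\Pi(S)-\frac14+\frac12$, and the tree cannot stop.

At a leaf, therefore, each block has at most two patterns consistent with these optimal assortments. A leaf contains at most $2^{O(n/c)}=2^{o(\sigma)}$ of them. Q.E.D.

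## 5. Preparing the Search

We turn to the upper bounds. Fix $\epsilon\in(0,\frac1{10})$. Implied constants may depend on $\epsilon$, except in the expression $O(\epsilon)$. Set
$$k=\lceil10\log c\rceil,\quad \lambda=\min\{k,n/c\}^{1/4},\quad b=n/\lambda,\quad D=ck^2,\quad w=nc^{-1/3}.$$
Note that $\lambda\to\infty$. Splits are resolved by fair coins, as in Lemma 1(b). An event is *negligible* if it has probability $O(2^{-\sigma})$. In particular, events of probability $\exp(-\Omega(nc^{-2/3}))$ are negligible.

We use four standard facts.

- **Erdős (1945).** A weighted sum of $s$ independent fair bits, with weights of absolute value at least $\gamma>0$, lies in a given half-open interval of length $\gamma$ with probability at most $s^{-1/2}$.
- **McDiarmid (1989).** If a function of at most $n$ independent variables changes by at most $L$ when one variable changes, it exceeds its mean by $t$ with probability at most $\exp(-2t^2/(nL^2))$. Consequently, the probabilities of two events at Hamming distance at least $w$ have product at most $\exp(-w^2/n)$.
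- **Harris (1960).** The probability that several increasing events of independent bits all occur is at least the product of their probabilities.
- **Chernoff bounds.** A sum of independent bits with mean $E$ is below $E/2$ with probability at most $e^{-E/8}$. It is at least $B\ge6E$ with probability at most $2^{-B}$.

At a node, the *live list* of a type consists of its free products that precede its first product in $I$ (all its free products if it has none in $I$). Each type has its own live list, and live lists only lose entries as we descend. Let $y_i=1$ if $i$ is not offered and $y_i=0$ otherwise. A type with live list $(i_1,\dots,i_\ell)$ contributes a linear combination of the monomials $y_{i_1}\cdots y_{i_s}$, $0\le s\le\ell$. So each monomial of $C_j$ involves only products from a single live list containing $j$.

The *load* of $j$ is the total length of the live lists containing it. For $a\in\{1,2\}$, the graph $G^a$ joins two free products if they occur together in at least $a$ live lists.

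We need independent sets in these graphs that can be built with many choices at each step. Let $N[j]$ be the closed neighborhood of $j$ in the graph at hand. Every vertex set has *rank* at least 0. A set $W$ has rank at least $t+1$ if there are at least $b$ vertices $j\in W$ for which $W\setminus N[j]$ has rank at least $t$. By induction, rank is well defined and is monotone in $W$.

**Algorithm 1** Preparation

1. While some free product is among the first $k$ entries of more than $D$ live lists, split on it. Let $\mathcal N'$ be the resulting set of free products. Call the resulting live lists simply *the lists*.
2. Select each product of $\mathcal N'$ independently with probability $\frac12$, and split on the selected products.
3. Set $H_1=\emptyset$ and take the lists in a fixed order. While the current list has at least $k$ entries outside $H_1$, and none of the first $k$ of these is in $I$, add these $k$ entries to $H_1$. After the last list, split on the free products of $H_1$.
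4. Let $H_2$ be the set of free products with load above $\lambda^2c$, and split on them.

Let $F$ be the final set of free products. By construction, at the final node and all its descendants,
$$\text{live lists have length at most }k,\quad\text{and loads are at most }\lambda^2c\le ck. \tag{2}$$

LEMMA 2. *For $a\in\{1,2\}$ there is an integer $\rho=(1-O(\epsilon))\,an/(2c)$, with $\rho\le n/c$, such that $F$ has rank at least $\rho$ in the final graph $G^a$, except on a negligible event.*

The graph $G^a$ may have too many edges for a count of edges to give this rank. However, an interaction beyond the first two positions of a list disappears when an earlier product is included. We show that the desired independent sets are plentiful for a rare set of outcomes of Step 2, and then transfer them to almost all outcomes.

*Proof* **Part 1: Steps 1, 3 and 4 remove few products.** Let $\ell_{\boldsymbol\tau}$ be the length of a live list. The sum $\sum_{\boldsymbol\tau}\min\{\ell_{\boldsymbol\tau},k\}$ is at most $mk$, never increases, and falls by more than $D$ at each inclusion in Step 1. So Step 1 makes fewer than $n/k$ inclusions. By the Chernoff bound, it is negligible that it makes more than $\epsilon n$ splits. Condition on an outcome with $|\mathcal N'|\ge(1-\epsilon)n$.

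Step 2 produces a *state* $\xi$, in which the products of $\mathcal N'$ are independently free, included or excluded with probabilities $\frac12,\frac14,\frac14$. Write $G^a(\xi)$ for the graph at this point. Note that $(3/4)^k\le c^{-4}$.

Suppose Step 3 makes at least $s=\lceil n/c\rceil$ additions. The multiset of lists responsible for the first $s$ additions determines $ks$ distinct products, none of which is included. The probability of this event is thus at most
$$\binom{m+s-1}{s}(3/4)^{ks}\le\big(e(c^2+1)c^{-4}\big)^s\le c^{-s},$$
which is negligible. We may assume $|H_1|\le ks=o(n)$.

Call a list *deep* if it has more than $k$ entries and none of its first $k$ is included in $\xi$. The expected number of deep lists is at most $mc^{-4}\le wD$, and one coordinate of $\xi$ changes this number by at most $D$. By McDiarmid's inequality we may assume that there are at most $2wD$ deep lists.

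For each list, count its first $k$ entries that are live in $\xi$, and let $Z$ be the sum of the squares of these counts. A count is at least $s$ with probability at most $(2/3)^s$, so $\mathbb EZ\le10m$. One coordinate changes $Z$ by at most $Dk^2$, so $Z>11m$ has probability at most $\exp(-2n/k^8)$, which is negligible. Otherwise the loads after Step 3 sum to at most $11m+2wDk^2\le12m$, and $|H_2|\le12n/\lambda^2=o(n)$.

**Part 2: a distribution on products.** Let $G_0$ join two products of $\mathcal N'$ if they are, in either order, the first two entries of at least $a$ lists. It has at most $m/a$ edges. Write $N_0(i)$ for its open neighborhoods. Choose a probability distribution $\mu$ on $\mathcal N'$ that minimizes
$$\sum_i\mu_i\big(\mu(N_0(i))+\epsilon c\,\mu_i\big).$$
The uniform distribution shows that the minimum is at most
$$\kappa=\frac{(2/a+\epsilon)\,c}{(1-\epsilon)^2\,n}.$$
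By first-order optimality, $\mu(N_0(i))+\epsilon c\mu_i$ is constant on the support of $\mu$, and so equals the minimum. Hence every $i$ in the support has
$$\mu(N_0(i)\cup\{i\})\le\kappa,\qquad \mu_i\le\mu^*:=\kappa/(\epsilon c)=O(1/n).$$

Put $r=\lfloor(1-\epsilon)/\kappa\rfloor$, $h=\lceil\epsilon r\rceil$ and $\rho=r-5h$. Then $\rho$ has the stated size. Let $R$ be a sequence of $r$ independent draws from $\mu$. Say that $R$ is *$s$-independent* in a graph if $s$ of its terms are distinct, pairwise nonadjacent vertices of that graph.

**Part 3: favorable states exist.** We claim that, for a constant $A=A(\epsilon)$,
$$\Pr_{R,\xi}\big[R\text{ is }(r-h)\text{-independent in }G^a(\xi)\big]\ge e^{-Ar}. \tag{3}$$

Let $\nu$ be the law of a sequence in which each term is drawn from $\mu$ conditioned to avoid the earlier terms and their $G_0$-neighbors. The allowed mass is always at least $1-r\kappa\ge\epsilon$. Thus $\mu^r\ge\epsilon^r\nu$ pointwise. Moreover, under $\nu$, two given products both occur with probability at most $(r\mu^*/\epsilon)^2=O(c^{-2})$, and three with probability $O(c^{-3})$.

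Let $Y(R)$ be the sum of $(3/4)^{\max\{1,s-3\}}$ over all lists and all positions $s'<s$, with $s\ge3$, that both hold terms of $R$. Then
$$\mathbb E_\nu Y=O(mc^{-2})\sum_{s\ge3}(s-1)(3/4)^{\max\{1,s-3\}}=O(r).$$
The expected number of lists whose first three entries all lie in $R$ is $O(r/c)$. So with $\nu$-probability at least $\frac12$, we have $Y(R)=O(r)$ and there are fewer than $h$ such lists.

Fix such an $R$. Delete one of the first three entries of each such list from $R$, leaving a set $R'$ of at least $r-h$ products. Condition on all of $R'$ being free in $\xi$, which has probability at least $2^{-r}$.

In each list, find the first position $s\ge3$, if any, that holds a member of $R'$ and is preceded by another member. At most two members precede it, and only one if $s=3$. So at least $\max\{1,s-3\}$ nonmembers precede it. Require one of these nonmembers to be included. The requirements are increasing events of the inclusion indicators. Since $1-x\ge e^{-2x}$ on $[0,\frac34]$, Harris' inequality shows that they all hold with probability at least $e^{-2Y(R)}$.

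When they hold, two members of $R'$ share a live list only as the first two entries of a list. As $R'$ is independent in $G_0$, this happens fewer than $a$ times for each pair. So $R'$ is independent in $G^a(\xi)$. Multiplying the probabilities proves (3).

Call a state $\xi'$ *favorable* if $R\sim\mu^r$ is $(r-h)$-independent in $G^a(\xi')$ with probability at least $e^{-Ar}/2$. By (3), the favorable states have probability at least $e^{-Ar}/2$.

**Part 4: transfer to the actual state.** The probability that $\xi$ is at Hamming distance more than $w$ from every favorable state is at most $2e^{Ar}e^{-w^2/n}$, which is negligible. So suppose that $\xi$ differs from a favorable state $\xi'$ on a set $H_0$ of at most $w$ products.

Call a list *exceptional* if it is deep or has a product of $H_0$ among its first $k$ entries. There are at most $3wD$ exceptional lists. Every other list has the same live list in $\xi$ and $\xi'$. Let $\mathcal E$ be the set of pairs that occur together in the final live list of an exceptional list. By (2), $|\mathcal E|\le\frac32wDk^2$. Every edge of the final graph $G^a$ is in $\mathcal E$ or is an edge of $G^a(\xi')$. Every product that is free in $\xi'$ is in $F$ or in $H=H_0\cup H_1\cup H_2$, and $|H|=o(n)$.

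Consider two events for $R\sim\mu^r$.

- At least $h$ terms lie in $H$. This has probability at most $2^r(|H|\mu^*)^h$.
- There are $h$ disjoint pairs of terms that belong to $\mathcal E$. This has probability at most $\binom{r^2}{h}\big(2|\mathcal E|(\mu^*)^2\big)^h=\big(O(k^4c^{-1/3})\big)^h$.

Since $h\ge\epsilon r$, both probabilities are $e^{-\omega(r)}$. Outside these events, we can delete the terms in $H$ and a maximal family of disjoint pairs in $\mathcal E$, losing at most $3h$ terms. Hence
$$\Pr_R\big[R\text{ is }(r-4h)\text{-independent in the final }G^a\big]\ge e^{-Ar}/4. \tag{4}$$

Suppose now that $F$ has rank less than $\rho$. Take an independent sequence of length $r-4h$ in $F$. Starting from $W=F$, remove the closed neighborhoods of its terms one at a time. For each $W$, fewer than $b$ vertices $j\in W$ leave the rank unchanged, by the definition of rank. The rank can fall fewer than $\rho=r-5h$ times. So at least $h$ terms come from sets of fewer than $b$ vertices, each set determined by the preceding terms. A union bound over the subsequence and these $h$ positions shows that the probability in (4) is at most $4^r(b\mu^*)^h=e^{-\omega(r)}$. This contradicts (4). Q.E.D.

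## 6. Matching Upper Bounds

We now leave a sparse random set of products free and examine those that fail the test. Put
$$q=k^2/c,\qquad \eta=k^7/\sqrt c.$$

LEMMA 3. *Let $j$ be free at a node satisfying (2). Independently leave each other free product free with probability $q$, and otherwise fix it by a fair coin. Then $j$ fails the affine test with probability at most $\eta$.*

*Proof* Write $g(y)=C_j$. It depends only on the set $V$ of products that share a live list with $j$. Let the graph $\Gamma$ join two products of $V$ if some live list contains both of them and $j$. By (2), $|V|\le ck$ and $\Gamma$ has at most $ck^2/2$ edges. When the products outside an independent set of $\Gamma$ are fixed, $g$ becomes affine.

Draw $y\in\{0,1\}^V$ uniformly, and independently draw the set $Q\subseteq V$ left free. Put $B=6k^3$. Except with probability $q^2ck^2/2+2^{-B}$, the set $Q$ is independent in $\Gamma$ and has at most $B$ elements.

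Let $g_i(y)=g|_{y_i=1}-g|_{y_i=0}$, and call $i$ *pivotal* if $|g(y)|<B|g_i(y)|$. If $Q$ is as above and $j$ fails, then $g$ is affine on the resulting node and takes both signs there. This gives $|g(y)|<\sum_{i\in Q}|g_i(y)|$, so $Q$ contains a pivotal product. It remains to bound the expected number of pivotal products.

Color $\Gamma$ greedily, with classes $V_1,V_2,\dots$. A vertex of $V_t$ has at least $t-1$ previously colored neighbors, so $\sum_tt|V_t|\le ck+ck^2/2\le ck^2$. By the Cauchy–Schwarz inequality,
$$\sum_t\sqrt{|V_t|}\le\sqrt{ck^2\,(1+\ln(ck))}\le\sqrt{ck^3}.$$

Fix $y$ outside one class $V_t$. Then $g$ is affine on that class. Order its slopes by decreasing absolute value. A product with slope zero is not pivotal. Otherwise, Erdős' bound applied to the first $s$ products shows that the $s$-th is pivotal with probability at most $2B/\sqrt s$. The class therefore contains at most $4B\sqrt{|V_t|}$ pivotal products in expectation.

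In total, $j$ fails with probability at most
$$\frac{k^6}{2c}+2^{-B}+4qB\sqrt{ck^3}\le\eta.$$
Q.E.D.

In the next algorithm, $N[j]$ refers to the graph $G^1$ at the end of Algorithm 1. The inputs are a number $\theta>0$, an integer $T$, and a rule that chooses a nonempty set $J_t\subseteq W_t$ as a function of that node and of $j_1,\dots,j_{t-1}$ only.

**Algorithm 2** Probing

1. Put each product of $F$ in $Q$ independently with probability $q$. Split on $F\setminus Q$, and set $W_1=F$.
2. For $t=1,\dots,T$, with current free set $Q\cap W_t$, do the following.
   - If fewer than $\theta q|J_t|$ products of $Q\cap J_t$ fail the affine test, **stop**.
   - Otherwise choose $j_t$ uniformly among those that fail. Split on the free products of $N[j_t]$, and set $W_{t+1}=W_t\setminus N[j_t]$.

LEMMA 4. *Algorithm 2 completes all $T$ rounds without stopping with probability at most $(\eta/\theta)^T$.*

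*Proof* Toss the coins for all products of $F$ in advance. Fix a sequence with $j_t\in J_t$ for every $t$. This fixes the sets $W_t$. Let $E_t$ be the event that $j_t\in Q$ and that $j_t$ fails when $Q\cap W_t$ is free and the rest of $F$ is fixed by its coins.

The event $E_t$ depends only on the coins and the $Q$-memberships of products in $N[j_t]$. Hence $E_1,\dots,E_{t-1}$ are determined by products outside $W_t$. Condition on the coins and memberships of those products, and apply Lemma 3 at the node with free set $W_t$. It shows that $E_t$ has conditional probability at most $q\eta$. So $\Pr[E_1\cap\dots\cap E_T]\le(q\eta)^T$.

The algorithm can choose this sequence only if all the $E_t$ occur, and then does so with probability at most $\prod_t1/(\theta q|J_t|)$. The sum of $\prod_t1/|J_t|$ over all sequences is 1. Q.E.D.

We also need $Q$ to meet certain sets evenly. There are at most $(ec)^{n/c}=2^{O(\sigma)}$ sets of at most $n/c$ products, while $qb/\sigma\to\infty$. The Chernoff bound and a union bound give the following statement.

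(∗) *For any family of $2^{O(\sigma)}$ subsets $J\subseteq F$, each of size at least $b/2$ and chosen before $Q$, it is negligible that some $J$ has $|Q\cap J|<q|J|/2$.*

In both proofs below, if an exceptional event occurs, the tree simply splits on all remaining products.

*Proof of Theorem 2* The lower bound is Proposition 2, together with $M\le L^{\rm ex}$. For the upper bound, run Algorithm 1 and apply Lemma 2 with $a=1$. Run Algorithm 2 with $\theta=\frac14$, $T=\rho$ and
$$J_t=\{j\in W_t:\ W_t\setminus N[j]\text{ has rank at least }\rho-t\}.$$
By induction, $W_t$ has rank at least $\rho-t+1$, so $|J_t|\ge b$. The set $J_t$ is determined by $\{j_1,\dots,j_{t-1}\}$, so (∗) applies to all its possible values.

If the algorithm stops, then, outside a negligible event, at least $q|J_t|/4\ge qb/4\ge\sigma$ free products pass the affine test. Fix them, and split on the rest. If it does not stop, split on everything that remains. By Lemmas 1(b) and 4, the expected number of candidates is at most
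$$2^n\big(O(2^{-\sigma})+(4\eta)^\rho\big).$$
Finally, $\rho\log(1/(4\eta))=\rho\,(\frac12-o(1))\log c=(1-O(\epsilon)-o(1))\,\sigma$, and $\epsilon$ is arbitrary. Q.E.D.

*Proof of Theorem 1* The lower bound is Proposition 1. For the upper bound, run Algorithm 1 and apply Lemma 2 with $a=2$. Run Algorithm 2 with
$$J_t=W_t,\qquad\theta=1/(8\lambda),\qquad T=\lceil3n/(c\log c)\rceil.$$
Here the affine test only guides the splits and fixes nothing. By (2),
$$|F\setminus W_t|\le T\lambda^2c=O(n/\lambda^2)\le b/2.$$
Since $|F|\ge b$, the set $W_t$ is nonempty. By Lemma 4, the algorithm stops except with probability $(8\lambda\eta)^T\le c^{-T/3}\le2^{-n/c}$. When it stops, fewer than $qb/8$ products of $Q\cap W_t$ fail the affine test.

We now build an independent set of size $\rho$ in the graph $G^2$ of Lemma 2. Start with $F$. At step $s$, let $J$ consist of the remaining vertices whose closed $G^2$-neighborhood can be removed so as to leave rank at least $\rho-s$. As before, $|J|\ge b$, so $|J\cap W_t|\ge b/2$. The set $J\cap W_t$ is determined by the earlier choices and by $\{j_1,\dots,j_{t-1}\}$. By (∗), we may assume that it contains at least $qb/4$ products of $Q$. One of them passes the affine test. Choose it and remove its closed $G^2$-neighborhood.

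Split on all free products other than the $\rho$ chosen ones. Let $j$ be a chosen product. Its marginal profit $C_j$ does not take both signs. By independence in $G^2$, no two live lists containing $j$ share another product. The contributions of different types to $C_j$ therefore depend on disjoint sets of variables, so $\Delta^--K$ and $\Delta^+-K$ are exactly the minimum and maximum of $C_j$. Thus all $\rho$ products pass the HJP test.

By Lemma 1(b), the expected number of candidates is at most $2^n\big(2^{-\rho}+2^{-n/c}+O(2^{-\sigma})\big)$. Since $\rho=(1-O(\epsilon))n/c$ and $\epsilon$ is arbitrary, the result follows. Q.E.D.

The proof of Theorem 2 uses only that each $v_{\boldsymbol\tau}$ is determined by the first offered product of $\boldsymbol\tau$. It is unchanged if $-K|S|$ is replaced by any affine function. This gives the sharp form of Hastings' theorem.

COROLLARY 1. *Let $d\to\infty$ and $n/d\to\infty$. The largest number of strict local maxima of a real quadratic function on $\{0,1\}^n$ with at most $dn/2$ cross terms is $2^{\,n-(\frac12+o(1))\,n\log d/d}$.*

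*Proof* A cross term $\gamma y_iy_j$ is the payoff of a type $(i,j)$ that earns $\gamma$ when neither product is offered and 0 otherwise. The upper bound of Theorem 2 therefore applies with $c=d/2$. For the lower bound, the profit function in Proposition 2 is quadratic and has at most one cross term per type. Q.E.D.

## 7. Conclusion

We have determined the worst-case size of an In-Out search to first order in the saving, when the number of types is much larger than $n$ and much smaller than $n^2$. The best branching rule saves $(1+o(1))\,n^2/m$ in the exponent. An exact sign test multiplies this saving by $(\frac14+o(1))\log(m/n)$, and the affine test already achieves the whole gain. Long rankings are no worse, to this order, than rankings of three products for the HJP test and two products for the exact test.

Our analysis has several limitations. The bounds are asymptotic and do not predict performance on the 20 to 30 products of HJP's experiments, and we have not found the exact exponents for bounded $m/n$. We count candidates and do not charge for the work of choosing where to split. Finally, the lower bounds concern In-Out trees and not every algorithm, since our instances are easily solved block by block. Going below these bounds requires an ingredient outside the class studied here, such as decomposition, exchanges of several products at once, or relaxations that couple different consumer types.
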